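# One-Way Convex Repeated Games and Self-Concordant Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex repeated games in which nothing can be taken back. The prediction may only grow in the order of a convex cone, the learner pays for every increment, and each dual variable is fixed on the trial that introduces it. We show that if the cone has a self-concordant barrier with parameter $\nu$, then a lazy form of dual ascent keeps the duality gap below $9\sqrt\nu+5$ for any number of trials. This yields $O(\sqrt\nu)$-competitive algorithms over arbitrary cones for online covering, for load balancing, and, given an estimate of the optimum, for packing. We prove matching lower bounds. In particular, the worst-case competitive ratio of online conic covering in dimension $d$ is $\Theta(\sqrt d)$.

## 1 Introduction

Installed capacity cannot be returned, and a scheduled job often cannot be moved. Such decisions can be modeled as a convex repeated game in which the learner's vector is only allowed to grow. Shalev-Shwartz and Singer [22] showed that an ordinary convex repeated game can be played by building a solution of a Fenchel dual problem, one variable per trial. In their simplest updates a dual variable is never revised, but the primal vector moves freely. When neither can be revised, the same pair of problems is the subject of the online primal-dual method of competitive analysis [9].

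That method is well developed for linear programs and for objectives whose gradient respects the order. Offline optimization needs no such restriction. Nesterov and Nemirovskii [20] showed how to optimize over any convex cone, at a price governed by the parameter $\nu$ of a self-concordant barrier. In this paper we prove an online counterpart: the price of irrevocability is $O(\sqrt\nu)$ for every cone, and in the worst case it is no smaller. This has the following consequences.

- Online covering, load balancing, and packing with an estimate of the optimum have worst-case competitive ratio $\Theta(\sqrt\nu)$. The upper bounds are deterministic and hold for every norm. The lower bounds hold for randomized algorithms and linear costs.
- Online covering linear programs whose constraints lie in a known subspace of dimension $d$ have worst-case ratio $\Theta(\sqrt d)$, however many variables they have.
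- Chasing upward closed convex sets in $\mathbb R^d$ has worst-case ratio $\Theta(\sqrt d)$ over absolute norms. For general convex sets the ratio is $\Theta(d)$ [6, 21].

Our algorithm is the dual ascent of [22] with a particular complexity function, namely the barrier translated deep into the cone. The translation lowers the range of the barrier to $O(\sqrt\nu)$, and the translation vector costs $O(\sqrt\nu)$ to buy. The resulting iterates need not increase. However, each of them remains usable until it has earned enough to pay for a whole new one. The learner can therefore add each iterate to her vector instead of replacing one by the next.

Sec. 2 collects the facts we need about barriers, and Sec. 3 defines the game. We construct the complexity function in Sec. 4, give the algorithm in Sec. 5 and analyze it in Sec. 6. Sec. 7 applies it to covering, and Sec. 8 to load balancing and packing. The lower bounds are in Sec. 9. Earlier work and the limits of our results are discussed in Sec. 10.

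## 2 Mathematical Background

Throughout, $K$ is a closed convex cone in a finite-dimensional Euclidean space. It has nonempty interior and contains no line. We write $x\preceq y$ if $y-x\in K$. The dual cone is $K^*=\{\lambda:\langle\lambda,x\rangle\ge0\ \ \forall x\in K\}$.

A *cost* is a convex, positively homogeneous function $\|\cdot\|:K\to\mathbb R_+$ whose unit ball
$$\Omega=\{\omega\in K:\|\omega\|\le1\}$$
is compact. Every norm is a cost, and so is every linear function that is positive on $K\setminus\{0\}$. The dual cost is $\|\lambda\|_*=\max_{\omega\in\Omega}\langle\lambda,\omega\rangle$. It is subadditive, positive on $K^*\setminus\{0\}$, and does not decrease when an element of $K^*$ is added to its argument. The Fenchel conjugate of a function $g$ is $g^*(\theta)=\sup_\omega\langle\theta,\omega\rangle-g(\omega)$, where $\omega$ ranges over the domain of $g$.

A *$\nu$-barrier* for $K$ is a convex $C^3$ function $F$ on the interior of $K$ that tends to infinity at the boundary and satisfies
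$$F(sx)=F(x)-\nu\ln s\quad(s>0),\qquad |D^3F(x)[h,h,h]|\le2|h|_x^3 .$$
Here $|h|_x=\langle h,\nabla^2F(x)h\rangle^{1/2}$ is the local norm. Differentiating the first identity gives $\nabla F(sx)=\nabla F(x)/s$ and $\langle\nabla F(x),x\rangle=-\nu$.

We use the following standard facts [20, Ch. 2], [18, Thms. 4.1.5 and 4.1.7]. The Hessian is positive definite, $\nu\ge1$, and for all interior points $x,y$:

- **(B1)** If $|h|_x\le1$, then $x+h\in K$.
- **(B2)** $\langle\nabla F(y)-\nabla F(x),y-x\rangle\ge r^2/(1+r)$, where $r=|y-x|_x$.
- **(B3)** If $h\in K$, then $|h|_x\le-\langle\nabla F(x),h\rangle$. In particular, $F$ is nonincreasing in the order $\preceq$.

A cone defined by $m$ linear inequalities has an $m$-barrier. The cone of $n\times n$ positive semidefinite matrices has the $n$-barrier $-\ln\det$. Every cone in dimension $d$ has a $\nu$-barrier with $\nu\le d$ [14].

**Lemma 1** *If $x$ is in the interior of $K$ and $\lambda\in K^*$, then $\langle\lambda,h\rangle\le\langle\lambda,x\rangle\,|h|_x$ for all $h$.*

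**Proof** For $h\ne0$, (B1) gives $x-h/|h|_x\in K$. Take the inner product with $\lambda$. ∎

## 3 One-Way Convex Repeated Games

A one-way game is specified by a cone and a cost. The learner starts at $\omega_0=0$. On trial $t$ she predicts a vector $\omega_t\succeq\omega_{t-1}$ and pays $\|\omega_t-\omega_{t-1}\|$. The environment then reveals a convex loss $\ell_t:K\to\mathbb R$ that is nonincreasing in the order $\preceq$. Her total movement, including the update that follows the last trial, is
$$M_T=\sum_{t=1}^{T+1}\|\omega_t-\omega_{t-1}\|\ \ge\ \|\omega_{T+1}\| .$$

If $-\lambda$ is a sub-gradient of a nonincreasing loss, then $\lambda\in K^*$. We assume that the losses are $1$-Lipschitz, in the sense that $\|\lambda\|_*\le1$ for every sub-gradient $-\lambda$ at an interior point. We seek bounds of the form
$$M_T+\sum_{t=1}^T\ell_t(\omega_t)-\inf_{u\in\Omega}\sum_{t=1}^T\ell_t(u)\le U, \tag{1}$$
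where $U$ does not depend on $T$. The learner may leave $\Omega$, but she pays for doing so through $M_T$.

The generalized Fenchel dual [22] of the minimization problem in Eq. (1) has the objective
$$\mathcal D(\lambda_1,\dots,\lambda_T)=-\Big\|\sum_{t=1}^T\lambda_t\Big\|_*-\sum_{t=1}^T\ell_t^*(-\lambda_t).$$
For $u\in\Omega$ we have $\|\sum_t\lambda_t\|_*\ge\sum_t\langle\lambda_t,u\rangle$ and $-\ell_t^*(-\lambda_t)\le\ell_t(u)+\langle\lambda_t,u\rangle$. Hence $\mathcal D\le\sum_t\ell_t(u)$, which is weak duality. Our learner certifies Eq. (1) with a dual solution in which $\lambda_t$ is fixed on trial $t$.

## 4 A Complexity Function from a Barrier

Fix a $\nu$-barrier $F$ and let $e$ minimize $F$ over $\Omega$. This point exists and lies in the interior of $K$, because $\Omega$ is compact and meets that interior. Define
$$b=\sqrt\nu\,e,\qquad f(\omega)=4\big(F(b+\omega)-F(b+e)\big)\quad\text{for }\omega\in\Omega. \tag{2}$$
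The function $f$ is strictly convex on a compact set. Thus $\nabla f^*(\theta)$ is the unique maximizer of $\langle\theta,\omega\rangle-f(\omega)$ over $\Omega$.

**Lemma 2** *Every $\omega\in\Omega$ satisfies $\omega\preceq\nu e$ and $0\le f(\omega)\le4\sqrt\nu$. Consequently, $f^*(0)=0$ and $\|\theta\|_*\le f^*(\theta)+4\sqrt\nu$ for all $\theta$.*

**Proof** The optimality of $e$ gives $\langle\nabla F(e),\omega-e\rangle\ge0$. By (B3), $|\omega|_e\le-\langle\nabla F(e),\omega\rangle\le\nu$. Then (B1) gives $e-\omega/\nu\in K$.

The vector $\nabla F(b+e)$ is a positive multiple of $\nabla F(e)$, so convexity gives $F(b+\omega)\ge F(b+e)$. Since $F$ is nonincreasing,
$$F(b+\omega)-F(b+e)\le F(b)-F(b+e)=\nu\ln\big(1+1/\sqrt\nu\big)\le\sqrt\nu .$$
The claims about $f^*$ follow from these bounds and from $f(e)=0$. ∎

The constant prediction $\nu e$ therefore attains Eq. (1) with $U=\nu$. The next lemma is what lets us improve on it. It measures a dual step by its value at the current point, with no restriction on $\|\lambda\|_*$.

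**Lemma 3** *Let $x=\nabla f^*(\theta)$, and let $\lambda\in K^*$ satisfy $\langle\lambda,b+x\rangle\le2$. Then*
$$f^*(\theta+\lambda)-f^*(\theta)\le2\langle\lambda,b+x\rangle .$$

**Proof** Let $x'=\nabla f^*(\theta+\lambda)$ and $r=|x'-x|_{b+x}$. The optimality conditions for $x$ and $x'$ give
$$\langle\theta-4\nabla F(b+x),\,x'-x\rangle\le0,\qquad\langle\theta+\lambda-4\nabla F(b+x'),\,x-x'\rangle\le0 .$$
Adding them, and using (B2) and Lemma 1, we get
$$\frac{4r^2}{1+r}\le\langle\lambda,x'-x\rangle\le\langle\lambda,b+x\rangle\,r\le2r .$$
Thus $r\le1$, and so $\langle\lambda,x'-x\rangle\le\langle\lambda,b+x\rangle$. Since $f^*(\theta)\ge\langle\theta,x'\rangle-f(x')$, we conclude that
$$f^*(\theta+\lambda)-f^*(\theta)\le\langle\lambda,x'\rangle\le\langle\lambda,x\rangle+\langle\lambda,b+x\rangle\le2\langle\lambda,b+x\rangle .\qquad∎$$

## 5 A Lazy Learning Algorithm for One-Way Games

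The algorithm divides the trials into phases $k=1,2,\dots$ and maintains $\theta_t=\lambda_1+\dots+\lambda_t$, with $\theta_0=0$.

1. When phase $k$ begins, say on trial $t$, compute $x_k=\nabla f^*(\theta_{t-1})$ and set $P_k=0$.
2. On each trial $t$ of phase $k$, predict
$$\omega_t=5\,(b+x_1+\dots+x_k). \tag{3}$$
3. On receiving $\ell_t$, choose $\lambda_t$ with $-\lambda_t\in\partial\ell_t(\omega_t)$, and add $\langle\lambda_t,b+x_k\rangle$ to $P_k$.
4. If $P_k>2$, end the phase.

The predictions increase because each $x_k$ lies in $K$. They lie in the interior of $K$, so the sub-gradients exist. Apart from computing $e$, the algorithm solves one convex program per phase. It sees the losses only through the vectors $\lambda_t$, and in the applications we feed it these vectors directly.

## 6 Analysis

We track the learner's *gain* $\Pi_T=\sum_{t\le T}\langle\lambda_t,\omega_t\rangle$. From here on,
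$$U=9\sqrt\nu+5 .$$
The following lemma shows that the gain pays both for the primal movement and for the dual cost.

**Lemma 4** *Suppose the algorithm is fed vectors $\lambda_t\in K^*$ with $\|\lambda_t\|_*\le1$, where $\lambda_t$ may depend on $\omega_t$. Then for every $T\ge0$,*
$$M_T+\|\theta_T\|_*\le\Pi_T+U. \tag{4}$$
*Moreover, at most $\Pi_T/10$ phases have ended, and $\langle\lambda_t,\omega_t\rangle\ge5\|\lambda_t\|_*/\sqrt\nu$ on each trial.*

**Proof** Suppose $m$ phases have ended after trial $T$. Phase $m+1$ is then in progress, possibly with no trials yet. Put $P=P_1+\dots+P_{m+1}$. The stopping rule and Eq. (3) give
$$2m\le P,\qquad5P\le\Pi_T,\qquad M_T\le5(\sqrt\nu+m+1). \tag{5}$$

Consider a phase $k$ that has ended, and let $\lambda$ be the sum of all its vectors except the last. The phase did not end earlier, so $\langle\lambda,b+x_k\rangle\le2$. By Lemma 3, adding $\lambda$ increases $f^*$ by at most $2P_k$. The last vector increases $f^*$ by at most its dual cost, which is at most $1$. Lemma 3 also applies to the whole of phase $m+1$. Summing over the phases gives $f^*(\theta_T)\le2P+m$.

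Combining this with Lemma 2 and Eq. (5), we get
$$M_T+\|\theta_T\|_*\le U+6m+2P\le U+5P\le U+\Pi_T .$$

The bound on $m$ follows from Eq. (5). Finally, Lemma 2 gives $\|\lambda_t\|_*\le\nu\langle\lambda_t,e\rangle$, while $\omega_t\succeq5\sqrt\nu\,e$. This proves the last claim. ∎

**Theorem 1** *Let $K$ have a $\nu$-barrier. For every cost and every sequence of convex, nonincreasing, $1$-Lipschitz losses, the algorithm of Sec. 5 satisfies*
$$M_T+\sum_{t=1}^T\ell_t(\omega_t)-(9\sqrt\nu+5)\ \le\ \mathcal D(\lambda_1,\dots,\lambda_T)\ \le\ \inf_{u\in\Omega}\sum_{t=1}^T\ell_t(u).$$

**Proof** The right inequality is weak duality. Since $-\lambda_t\in\partial\ell_t(\omega_t)$, we have $-\ell_t^*(-\lambda_t)=\ell_t(\omega_t)+\langle\lambda_t,\omega_t\rangle$. Hence $\mathcal D=\sum_t\ell_t(\omega_t)+\Pi_T-\|\theta_T\|_*$, and the left inequality is Eq. (4). ∎

## 7 Application to Online Covering

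In online covering, closed convex sets $C_1,C_2,\dots$ arrive one at a time. Each is *upward closed*, meaning that $C_j+K\subseteq C_j$. The basic example is a constraint $\langle a_j,y\rangle\ge1$ with $a_j\in K^*$.

Starting from $y_0=0$, the algorithm must respond to $C_j$ with a point $y_j\in C_j$ such that $y_j\succeq y_{j-1}$. It pays $\sum_j\|y_j-y_{j-1}\|$. This is at least the cost of its final vector, with equality when the cost is linear. The benchmark OPT is the least cost of a point of $K$ that lies in all the sets. We assume that such a point exists.

**Theorem 2** *Online covering has a deterministic $8U$-competitive algorithm. If OPT is known, the ratio is $2U$, and the algorithm uses $O(\nu)$ separating hyperplanes and $O(\sqrt\nu)$ phases in total.*

**Proof** Suppose first that some $u\in\Omega$ lies in all the sets. Let $\omega$ denote the learner's current prediction. As long as $2\omega\notin C_j$, choose $\lambda\ne0$ such that
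$$\langle\lambda,2\omega\rangle\le\langle\lambda,y\rangle\quad\text{for all }y\in C_j. \tag{6}$$
Since $C_j$ is upward closed, $\lambda\in K^*$. Scale it so that $\|\lambda\|_*=1$ and feed it to the learner. Once $2\omega\in C_j$, output $y_j=2\omega$.

After any number $T$ of such trials, Eq. (6) gives $2\Pi_T\le\langle\theta_T,u\rangle\le\|\theta_T\|_*$. By Eq. (4),
$$M_T+\Pi_T\le U .$$
By Lemma 4 there are at most $U\sqrt\nu/5$ trials, so every loop terminates, and at most $U/10$ phases end. The total payment is at most $2U$. Rescaling proves the claim when OPT is known.

In general, let $\mathrm{OPT}_j$ be the optimum for the first $j$ sets. Output $0$ while $\mathrm{OPT}_j=0$. Afterwards, let $r$ be the least number of the form $2^i$, $i\in\mathbb Z$, with $r\ge\mathrm{OPT}_j$. Whenever $r$ changes, start a new run on the sets $C_j/r$. Output the sum, over all runs so far, of the run's latest vector multiplied by its value of $r$. This sum is increasing, and it is feasible because $C_j$ is upward closed. The values of $r$ add up to at most $4\,\mathrm{OPT}$, so the payment is at most $8U\cdot\mathrm{OPT}$. ∎

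Parts (b) and (c) of the next corollary concern classical problems. Recall that a norm is *absolute* if it does not depend on the signs of the coordinates.

**Corollary 1** *Each of the following problems has a deterministic $O(\sqrt d)$-competitive algorithm.*

*(a) Online covering over any cone in $\mathbb R^d$.*

*(b) Online covering linear programs in any number $N$ of variables, if the constraint vectors lie in a known subspace of dimension $d$.*

*(c) Chasing upward closed convex subsets of $\mathbb R^d$ from the origin in any absolute norm, against the best offline path.*

**Proof** Part (a) holds because we may take $\nu\le d$.

For (b), let $L$ be the span of the nonnegative vectors in the given subspace, and let $\pi$ be the orthogonal projection onto $L$. The polyhedral cone $K=\pi(\mathbb R^N_+)$ spans $L$. Its dual $L\cap\mathbb R^N_+$ also spans $L$, so $K$ contains no line. Let $\|x\|$ be the least cost of a nonnegative preimage of $x$. The constraints depend only on the projection, so the optimum is unchanged. Apply (a), and lift each increment to its cheapest nonnegative preimage.

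For (c), let $u_0=0,u_1,u_2,\dots$ be an offline path. The vector $\sum_j|u_j-u_{j-1}|$, with coordinatewise absolute values, dominates every $u_j$. It therefore lies in all the sets, and its norm is at most the length of the path. Apply Thm. 2 with $K=\mathbb R^d_+$. ∎

The same procedure proves a maximal inequality in every ordered space.

**Corollary 2** *Let $\xi_1,\dots,\xi_J$ be an $\Omega$-valued martingale on a finite probability space. There is an adapted process $y_1\preceq\dots\preceq y_J$ such that $y_j\succeq\xi_j$ for all $j$ and $\mathbb E\|y_J\|\le2U$.*

**Proof** Run the first procedure in the proof of Thm. 2 on $C_j=\xi_j+K$, choosing the separating vectors by a fixed rule. Let $\Lambda_j$ be the sum of the vectors fed during step $j$. Let $\Pi'$ and $\Pi''$ be the gains before and during that step. At any moment of the step, Eqs. (6) and (4) give
$$2\Pi''\le\langle\Lambda_j,\xi_j\rangle\le\|\theta\|_*\le\Pi'+\Pi''+U .$$
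Thus $\Pi''$ is bounded, and the loop terminates by Lemma 4.

The vector $\Lambda_j$ is determined by $\xi_1,\dots,\xi_j$. Therefore, at the end,
$$2\,\mathbb E\Pi\le\sum_j\mathbb E\langle\Lambda_j,\xi_j\rangle=\mathbb E\langle\theta,\xi_J\rangle\le\mathbb E\|\theta\|_* .$$
Taking expectations in Eq. (4) gives $\mathbb EM\le U$, and $\|y_J\|\le2M$. ∎

For example, let $K$ be the cone over a convex body $B\subset\mathbb R^d$. The corollary says that the whole trajectory of a martingale in $B$ lies in a translate of $-\rho B$, where $\mathbb E\rho=O(\sqrt d)$. Covering $B$ itself can require $\rho=d$, as it does for a simplex.

## 8 The Games of Load Balancing and Packing

We now let the dual variables be the decisions, and use the predictions as prices.

In *load balancing*, trial $t$ presents a nonempty compact set $Z_t\subset K^*$, which need not be convex. The algorithm must choose $\lambda_t\in Z_t$, and it wishes to minimize the load $\|\sum_t\lambda_t\|_*$. For a linear cost $\langle c,\cdot\rangle$, the load is the least $s$ such that $sc-\sum_t\lambda_t\in K^*$.

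In *packing*, trial $t$ presents a compact set of pairs $(v,\lambda)\in\mathbb R_+\times K^*$ that contains $(0,0)$. The algorithm must choose one pair. Here OPT is the largest total value $\sum_tv_t$ that can be obtained with load at most $1$.

**Theorem 3** *(a) Load balancing has a deterministic $4U$-competitive algorithm. If OPT is known, the ratio is $U$.*

*(b) Given $0<V\le\mathrm{OPT}$ and $\epsilon\in(0,1)$, a deterministic packing algorithm obtains value at least $(1-\epsilon)V$ with load at most $U/\epsilon+1$.*

If options may be taken fractionally, we can set $\epsilon=1/2$ in (b) and scale down. This gives a feasible packing of value at least $V/(4U+2)$.

**Proof** Let $\lambda_1^\circ,\dots,\lambda_T^\circ$ be offline choices with load at most $1$. Each has dual cost at most $1$, so we may discard all options of larger dual cost. Since the predictions increase,
$$\sum_t\langle\lambda_t^\circ,\omega_t\rangle\le\Big\langle\sum_t\lambda_t^\circ,\ \omega_{T+1}\Big\rangle\le\|\omega_{T+1}\|\le M_T. \tag{7}$$

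(a) Suppose $\mathrm{OPT}\le1$. Choose the remaining option that minimizes $\langle\lambda,\omega_t\rangle$, and feed it to the learner. Eq. (7) gives $\Pi_T\le M_T$, and then Eq. (4) gives $\|\theta_T\|_*\le U$.

If OPT is unknown, choose $0$ while the optimum so far is $0$, and afterwards use the scales $r$ from the proof of Thm. 2. The run at scale $r$ has load at most $rU$. These loads add up to at most $4U\cdot\mathrm{OPT}$.

(b) Put $\gamma=\epsilon V/U$. Choose the remaining pair that maximizes $v-\gamma\langle\lambda,\omega_t\rangle$, and feed its vector to the learner. Stop once the total value reaches $(1-\epsilon)V$.

If the procedure runs through all $T$ trials, Eqs. (7) and (4) give
$$\sum_tv_t\ge\gamma\Pi_T+V-\gamma M_T\ge V-\gamma U=(1-\epsilon)V .$$
So the target is always reached.

The pair $(0,0)$ is available on every trial, and hence $\gamma\langle\lambda_t,\omega_t\rangle\le v_t$. Just before the trial that reaches the target, the gain is therefore less than $(1-\epsilon)U/\epsilon$. By Eq. (4), the load at that moment is less than $U/\epsilon$. The last trial adds at most $1$. ∎

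## 9 Lower Bounds

All the bounds in this section hold for randomized algorithms. We begin with covering.

**Theorem 4** *Let $d=n^2$. In each of the three settings of Corollary 1 there are instances on which no algorithm has ratio below $\sqrt d/2$. In setting (a), the cost is linear and the cone has a $d$-barrier.*

**Proof** Identify $\mathbb R^d$ with the $n\times n$ matrices, and let $\|x\|=\max_i\sum_j|x_{ij}|$. Draw $\sigma_1,\dots,\sigma_n$ independently and uniformly from $[n]$. Request $t$ is $x_{t,\sigma_t}\ge1$. A single matrix of norm $1$ satisfies all the requests.

Let $\Delta_s$ be the algorithm's move in response to request $s$. Feasibility implies
$$n\le\sum_{s=1}^n\sum_{t\ge s}(\Delta_s)_{t,\sigma_t}.$$
The term $t=s$ is at most $\|\Delta_s\|$. For $t>s$, the move $\Delta_s$ is independent of $\sigma_t$, so the term has expectation at most $\mathbb E\|\Delta_s\|/n$. Hence $\sum_s\mathbb E\|\Delta_s\|\ge n/2$, which settles (c).

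For (a), restrict to the cone of nonnegative matrices with equal row sums. It contains the optimal matrix and has the barrier $-\sum_{i,j}\ln x_{ij}$. The norm is linear on it.

For (b), take a variable $y_\rho$ of unit cost for each $\rho\in[n]^n$, and put $x_{ij}=\sum_{\rho:\rho_i=j}y_\rho$. There are only $n^2$ possible constraints. The cost of an increment of $y$ equals the norm of the increment of $x$, so the same bound applies. ∎

The dual problems need a stronger construction. For $\sigma\in\{0,1\}^n$, let $\sigma^t$ be its prefix of length $t$, and let $\bar\sigma^t$ be that prefix with its last bit flipped. A *tree system of depth $n$* consists of vectors $a_s\in K^*$, indexed by the binary strings of length $1$ to $n$, and points $u_\sigma\in\Omega$. We require that, for all $\sigma$ and $t$,
$$\langle a_{\sigma^t},u_\sigma\rangle\ge1,\qquad\Big\|\sum_{t=1}^na_{\bar\sigma^t}\Big\|_*\le8. \tag{8}$$

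**Lemma 5** *Suppose a tree system of depth $n$ exists. Then the following problems have ratio at least $n/16$: fractional load balancing, fractional packing with known optimum, and covering in which only the final vector is charged. The constant in Corollary 2 is also at least $n/16$.*

**Proof** Draw $\sigma$ uniformly. On trial $t$ write $s=\sigma^{t-1}$. The request will depend only on $s$, so the algorithm's response is independent of the bit $\sigma_t$.

For load balancing, let $Z_t$ be the segment between $a_{s0}/8$ and $a_{s1}/8$. The choices $a_{\bar\sigma^t}/8$ show that $\mathrm{OPT}\le1$. In expectation, the algorithm puts weight $1/2$ on $a_{\sigma^t}/8$. Its expected load is therefore at least $\sum_t\mathbb E\langle\lambda_t,u_\sigma\rangle\ge n/16$.

For packing, offer the pairs $(v,v\lambda)$ with $v\in[0,1]$ and $\lambda\in Z_t$. Then $\mathrm{OPT}=n$. By the same calculation, the expected value is at most $16$ times the expected load.

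For covering, request $\langle a_{s0}+a_{s1},y\rangle\ge1$. The point $u_\sigma$ is feasible, whereas
$$8\,\mathbb E\|y_n\|\ge\sum_t\mathbb E\langle a_{\bar\sigma^t},y_n\rangle\ge\sum_t\mathbb E\langle a_{\bar\sigma^t},y_t\rangle\ge n/2 .$$

Finally, the martingale $\xi_t=\mathbb E[u_\sigma\mid\sigma^{t-1}]$ satisfies $\langle a_{\bar\sigma^t},\xi_t\rangle\ge1/2$. So every $y$ that dominates its trajectory has $8\|y\|\ge n/2$. ∎

**Theorem 5** *A tree system of depth $n$ exists in each of the following settings.*

*(a) The cone of $n^2\times n^2$ positive semidefinite matrices, with a suitable monotone cost.*

*(b) A cone that has an $O(n^2)$-barrier, with a linear cost.*

*In both settings, all the quantities in Lemma 5 are $\Omega(\sqrt\nu)$.*

**Proof** (a) Draw independent uniform unit vectors $v_s\in\mathbb R^n$. Let $a_s$ be the block diagonal matrix, with $n$ blocks of size $n$, whose only nonzero block is $v_sv_s^\top$ in position $|s|$. Put $u_\rho=\sum_ta_{\rho^t}$ and $A_\sigma=\sum_ta_{\bar\sigma^t}$. Then
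$$\langle A_\sigma,u_\rho\rangle=\sum_{t=1}^n\langle v_{\bar\sigma^t},v_{\rho^t}\rangle^2 .$$

The equality $\bar\sigma^t=\rho^t$ holds for at most one $t$, the first position where $\sigma$ and $\rho$ differ. That term equals $1$. The other terms are independent. Each of them, say $Y$, has moments
$$\mathbb EY^k=\frac{(2k-1)!!}{n(n+2)\cdots(n+2k-2)}\le\mathbb E(g^2/n)^k,$$
where $g$ is standard normal. Thus $\mathbb Ee^{nY/4}\le\sqrt2$, and these terms sum to more than $7$ with probability at most $2^{n/2}e^{-7n/4}$.

Since $4^n2^{n/2}e^{-7n/4}<1$, some choice of the vectors has $\langle A_\sigma,u_\rho\rangle\le8$ for all $\sigma$ and $\rho$. Define the cost
$$\|X\|=\max\Big\{\frac{\operatorname{tr}X}{n},\ \max_\sigma\frac{\langle A_\sigma,X\rangle}{8}\Big\}.$$
Then $u_\rho\in\Omega$ and Eq. (8) holds.

(b) Consider vectors $x$ indexed by $\{0,1\}^n$. Let $x[s]$ be the sum of the coordinates whose index begins with $s$, and let $\tau(x)$ be the sum of all coordinates. Put $\phi(y)=y-\ln(1+y)$ for $y>-1$, and $\phi(y)=\infty$ otherwise. Define
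$$\Phi(x)=\sum_{1\le|s|\le n}\phi\big(n\,x[s]\big),\qquad B=\{x:\tau(x)=1,\ \Phi(x)\le n^2\}. \tag{9}$$

The set $B$ is convex. It is compact because $\phi$ is nonnegative and has compact sublevel sets. Let $u_\sigma$ be the standard basis vector indexed by $\sigma$. It satisfies $\Phi(u_\sigma)=n\phi(n)<n^2$, so it lies in the interior of $B$ relative to the hyperplane $\tau=1$.

Let $K$ be the cone generated by $B$, with cost $\tau$. We show in Appendix A that $K$ has an $O(n^2)$-barrier.

Define $\langle a_s,x\rangle=x[s]+\tau(x)/n$. This is positive on $B$, so $a_s\in K^*$. Also $\langle a_{\sigma^t},u_\sigma\rangle\ge1$. Every index other than $\sigma$ begins with exactly one of the strings $\bar\sigma^t$. Hence, for $x\in K$,
$$\sum_t\langle a_{\bar\sigma^t},x\rangle\le\sum_t\langle a_{\bar\sigma^t},x\rangle+\langle a_\sigma,x\rangle=(2+1/n)\,\tau(x)\le3\tau(x).$$
This proves Eq. (8). ∎

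The proof of Thm. 3(a) uses only the growth of the predictions and Eq. (4), which is Eq. (1) for linear losses. Thm. 5 therefore also shows that the order $\sqrt\nu$ in Thm. 1 cannot be improved.

## 10 Related Work and Discussion

The dual objective, the prediction rule $\nabla f^*(\theta)$, and the idea of following $f^*$ in a local norm come from Shalev-Shwartz and Singer [22]. Barriers were introduced as regularizers by Abernethy, Hazan and Rakhlin [1]. Regularization was brought into competitive analysis in [7, 8], using the entropy shifted by a small amount. What we add is a large shift of the barrier, Lemma 3, and the accumulation of iterates in Eq. (3).

For linear programs in $N$ variables, the optimal covering ratio is $\Theta(\log N)$ [2, 9]. Convex objectives with monotone gradients were treated in [3]. Kesselheim, Molinaro and Singla [17] extended this to norms that can be approximated by such objectives. They also showed that this approach can lose a factor of order $\sqrt N$. On the orthant, with only the final vector charged, a bound of that order follows up to logarithmic factors by comparing the norm with a weighted Euclidean norm. That comparison relies on the self-duality of the orthant.

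Eghbali and Fazel [11], and Eghbali, Saunderson and Fazel [12], study online conic allocation through surrogates whose gradient reverses the order. Elad, Kale and Naor [13] study semidefinite constraints on scalar variables. We know of no earlier competitive bound in terms of the barrier parameter.

Kesselheim, Molinaro, Patton and Singla [16] derive competitive ratios on the orthant from maximal inequalities for martingales. Corollary 2 is an inequality of that kind for an arbitrary cone and cost. For Schatten norms on the positive semidefinite cone, Junge's inequality [15] is much stronger. Convex body chasing is studied in [6, 21], and chasing of packing and covering constraints with $\ell_1$ movement in [5].

Several ingredients are borrowed. The doubling arguments and the random-path adversary are standard in competitive analysis [2, 9]. A square-root balance between one dominating vector and a few corrections appears, for the orthant, in robust optimization [4]. The random rank-one matrices in Thm. 5(a) follow the idea of quantum fingerprinting [10]. The barrier for a sublevel set in Appendix A is a known construction [19].

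Our bounds are tight in the worst case, but not for every cone. The orthant with a linear cost, for instance, admits a logarithmic ratio. For load balancing and packing, our lower bounds match in $\nu$, and we make no such claim for the dimension. The packing algorithm needs an estimate of the optimum. Finally, we count convex programs rather than arithmetic operations, so the running time depends on the cost of evaluating the barrier.

## A A Barrier for the Cone of Thm. 5(b)

A $\vartheta$-self-concordant barrier for a convex body is a convex $C^3$ function $G$ on its interior that tends to infinity at the boundary. Its derivatives along every line must satisfy
$$|G'''|\le2(G'')^{3/2},\qquad(G')^2\le\vartheta G''.$$
By [20, Prop. 5.1.4], the cone over a body with such a barrier has a $\kappa\vartheta$-barrier in the sense of Sec. 2, where $\kappa$ is an absolute constant. It thus suffices to show that
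$$G=-(n+1)^2\ln(n^2-\Phi)$$
is an $(n+1)^2$-self-concordant barrier for the body $B$ of Eq. (9). It clearly tends to infinity at the boundary of $B$.

Fix an interior point $x$ and a direction $h$, and put $q_s=n\,h[s]/(1+n\,x[s])$. Then $\Phi''=\sum_sq_s^2$ and $\Phi'''=-2\sum_sq_s^3$, so $|\Phi'''|\le2(\Phi'')^{3/2}$.

Let $\delta=n^2-\Phi\in(0,n^2]$ and $g=-\ln\delta$. Write $\alpha=|\Phi'|/\delta$ and $\beta=\sqrt{\Phi''/\delta}$. Then $|g'|=\alpha$ and $g''=\alpha^2+\beta^2$, so $(g')^2\le g''$. Moreover,
$$|g'''|=\Big|\frac{\Phi'''}{\delta}+\frac{3\Phi'\Phi''}{\delta^2}+\frac{2(\Phi')^3}{\delta^3}\Big|\le2\sqrt\delta\,\beta^3+3\alpha\beta^2+2\alpha^3\le2(n+1)(g'')^{3/2}.$$
The last step uses $\sqrt\delta\le n$ and the inequality $3\alpha\beta^2+2\alpha^3\le2(\alpha^2+\beta^2)^{3/2}$, which follows by squaring. Multiplying $g$ by $(n+1)^2$ gives both required inequalities for $G$. ∎
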